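# Bandwidths in place of instruments: modal regression with symmetric errors and nonignorable missing response

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether modal regression with a nonignorably missing response needs a nonresponse instrument. The propensity score is logistic in the response, with an unknown tilt and an unknown function of the covariates. Imposing the modal estimating equation over a range of bandwidths makes the errors conditionally symmetric, and we determine what this symmetry identifies. At any covariate value with a nondegenerate error, the set of tilts compatible with the data is one point, two points, a triple $\{-c,0,c\}$, an arithmetic progression or the real line. All five cases occur, and the set is one point unless the error has tails of exactly Gaussian order. For estimation, we assume bounded covariates and parameters, a sparse eigenvalue condition, an entropy bound on the propensity model, and error laws in a known closed convex class with bounded variances and no degenerate or Gaussian-tailed member. Finitely many bandwidths then give bounded identifying moments. An estimator based on exhaustive search over a net has error of order $\{s\log(pn)/n\}^{1/2}$ plus the entropy rate of the propensity model, and it recovers the active set under a signal condition. For a fixed signal, independent errors and an initial error $o(n^{-1/4})$, a one-step correction is root-$n$ asymptotically normal.

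**Keywords:** identifiability; modal regression; nonignorable missing response; symmetric errors; variable selection

## 1. Introduction

When the chance of observing a response depends on its value, the observed data do not in general determine the regression function. A standard model for this situation is the exponential tilting propensity of Kim and Yu [1]. Its tilting parameter is usually identified through a nonresponse instrument, that is, a covariate related to the response but excluded from the propensity [2, 3, 4]. Such a variable is hard to find, and a weak one is costly [5].

Xiao and Shi [6] combined this propensity model with the modal regression of Yao et al. [7] in an ultrahigh-dimensional linear model. Their implementation takes as instruments the covariates least associated with the response indicator, which need not be related to the response. Their method also has a second ingredient, introduced for robustness. The kernel score of the error is assumed to have conditional mean zero, and the bandwidth is chosen from the data. If the target is not to depend on that choice, the assumption must hold over a range of bandwidths, and each bandwidth then supplies an estimating equation. Can these equations do the work of the instrument?

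The equations amount to conditional symmetry of the error. Symmetry has been used in Tobit models [8], in mixtures [9], and in selection models whose outcome and selection errors are jointly symmetric [10]. Ma et al. [11] developed semiparametric estimators for a symmetric population under biased selection. The closest work to ours is that of Miao et al. [12]. They showed by a normal example that symmetry does not guarantee identification under a logistic mechanism, and they obtained identification results within normal, normal mixture and $t$ mixture families. Other approaches without an instrument use a location-scale model with a condition at infinity [13], a location model for the respondents [14], or Gaussian errors with restricted nonresponse [15]. To our knowledge, the identified set of the general symmetric model has not been described.

This paper makes two contributions. First, we classify that set, with no density, moment or homoscedasticity assumption. Identification can fail only when the error has Gaussian tails, so the heavy-tailed errors that motivate modal regression never need an instrument. Second, we show that identification is Lipschitz stable on suitable error classes and requires only finitely many bandwidths. This leads to estimation and variable selection in ultrahigh dimension, even when every active covariate enters the propensity.

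Section 2 describes the procedure and Section 3 states the main results. Section 4 treats specific error laws, and Section 5 concludes. All proofs are in the Appendix.

## 2. Variable selection procedure

### 2.1. Modal regression at several bandwidths

We observe $n$ independent copies of $(x,\delta,\delta Y)$, where $x=(1,x_1,\ldots,x_p)^T$ and

$$Y=x^T\beta+\varepsilon,\qquad P(\delta=1\mid x,Y)=\frac{1}{1+\exp\{a(x)+\zeta Y\}}.\tag{2.1}$$

The real function $a$ and the tilt $\zeta$ are unknown, and $\zeta=0$ corresponds to missingness at random. Let $F_x$ be the law of $\varepsilon$ given $x$, and let $\phi_h$ be the $N(0,h^2)$ density. The modal estimating equation is

$$E\{\phi_h'(\varepsilon)\mid x\}=0.\tag{2.2}$$

Fix distinct bandwidths $h_1,h_2,\ldots$ in a compact subset of $(0,\infty)$. By Lemma 1 in the Appendix, (2.2) holds at all of them if and only if $F_x$ is symmetric about zero.

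For a triple $\gamma=(\mu,a,\zeta)\in\mathbb R^3$, write

$$w_\gamma(y)=1+e^{a+\zeta y},\qquad b=a+\zeta\mu,\qquad \Lambda(t)=\frac{e^t}{1+e^t}.$$

Define $m(\gamma)=(m_0(\gamma),\ldots,m_K(\gamma))^T$ by

$$m_0(\gamma)=2\delta w_\gamma(Y)\Lambda\{-\zeta(Y-\mu)\}-1,\qquad m_k(\gamma)=\delta w_\gamma(Y)\phi_{h_k}'(Y-\mu),\quad k\ge1.\tag{2.3}$$

The function $m_0$ replaces the usual calibration function $\delta w_\gamma(Y)-1$, which grows exponentially. By symmetry, the extra factor $2\Lambda$ leaves the mean at the true parameter unchanged. It also removes the growth, since

$$w_\gamma(y)\Lambda\{-\zeta(y-\mu)\}=1+(e^b-1)\Lambda\{\zeta(y-\mu)\}.\tag{2.4}$$

Thus every component of $m$ is bounded in $Y$.

Let $M(\gamma;\gamma',F)$ be the mean of $m(\gamma)$ when $Y-\mu'\sim F$ and $P(\delta=1\mid Y)=1/w_{\gamma'}(Y)$. For symmetric $F$ we have $M(\gamma;\gamma,F)=0$. The derivative of $M$ in its first argument, at $\gamma'=\gamma$, is

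$$J(\gamma,F)=\int j(u,\gamma)\,F(du).\tag{2.5}$$

Here $j(u,\gamma)$ is $\partial_\gamma m(\gamma)/w_\gamma(Y)$ evaluated at $\delta=1$ and $Y=\mu+u$. The columns of $J$ are denoted by $J_\mu,J_a,J_\zeta$.

### 2.2. Two-step estimation procedure

For $\theta=(\beta,a(\cdot),\zeta)$, put $\theta(x)=(x^T\beta,a(x),\zeta)$ and $m(\theta)=m(\theta(x))$. The procedure uses the bounds $s,B$, the classes $\mathcal F,\mathcal A$ and the net $\mathcal A_n$ specified in Section 3. Empirical averages are denoted by $\mathbb P_n$.

**Step 1.** Let $\lambda(\gamma,\gamma')$ be the point of smallest norm in the compact convex set $\{M(\gamma;\gamma',F):F\in\mathcal F\}$. Let $\Theta_n$ be the product of three finite sets: a minimal $n^{-1/2}$-net in $\ell_1$ of $\{\|\beta\|_0\le s,\ \|\beta\|_1\le B\}$, the net $\mathcal A_n$, and a minimal $n^{-1/2}$-net of $[-B,B]$. Writing $\lambda=\lambda(\theta(x),\theta'(x))$, define

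$$T_n(\theta,\theta')=\mathbb P_n\{2\lambda^Tm(\theta)-|\lambda|^2\},\qquad \hat\theta\in\arg\min_{\theta\in\Theta_n}\max_{\theta'\in\Theta_n}T_n(\theta,\theta').\tag{2.6}$$

For a threshold $t_n$, select $\hat A=\{l:|\hat\beta_l|>t_n\}$. This step combines estimation by testing on a net [16] with an adversarial moment criterion [17]. The projection defining $\lambda$ makes it unnecessary to estimate $F_x$.

**Step 2.** This step is used for inference when $\varepsilon$ is independent of $x$. Split the sample into three parts of equal size $n'$.

On the first part, compute $\hat\theta$ and $\hat A$, and set the coefficients outside $\hat A$ to zero. On the second part, form the measure $\hat F$ to which each respondent contributes mass $\{1+m_0(\hat\theta)\}/(2n')$ at each of the points $\pm(Y-x^T\hat\beta)$. With $\hat J=J(\hat\theta(x),\hat F)$, put

$$\hat U=(\hat J_\mu x_{\hat A}^T,\ \hat J_\zeta),\qquad \hat H=(|\hat J_a|^2I-\hat J_a\hat J_a^T)\hat U.\tag{2.7}$$

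Using averages over the third part, update $\hat\xi=(\hat\beta_{\hat A}^T,\hat\zeta)^T$ to

$$\hat\xi-(\mathbb P_{n'}\hat H^T\hat U)^{-1}\,\mathbb P_{n'}\hat H^Tm(\hat\theta).\tag{2.8}$$

Let $\check\xi$ be the average of (2.8) over the three cyclic orders of the parts, with unselected coefficients counted as zero. Orthogonalization and cross-fitting of this kind are standard [18].

## 3. Theoretical properties

We first fix a value of $x$. The data then determine the measure $G(dy)=P(\delta=1,Y\in dy\mid x)$ and the response rate $\bar\pi=G(\mathbb R)\in(0,1)$.

Call $\gamma=(\mu,a,\zeta)$ a *symmetric completion* of $G$ if $w_\gamma G$ is a probability measure symmetric about $\mu$. The tilt of a completion determines $a$ through the total mass, and hence determines $\mu$. The identified set is therefore described by

$$Z(G)=\{\zeta:\ G\text{ has a symmetric completion with tilt }\zeta\}.$$

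A symmetric law $F$ has *Gaussian tails with constant* $\sigma^2\in(0,\infty)$ if

$$\log F([t,\infty))=-\frac{t^2}{2\sigma^2}+O(t)\quad\text{as }t\to\infty.$$

**Theorem 1.** *Suppose that $G$ is not concentrated at one point and has two symmetric completions, with $\zeta_1<\zeta_2$. Then $\mu_1<\mu_2$, and both completed laws have Gaussian tails with constant*

$$\sigma^2=\frac{2(\mu_2-\mu_1)}{\zeta_2-\zeta_1}.\tag{3.1}$$

*Conversely, any numbers $\zeta_1<\zeta_2$ and $\mu_1<\mu_2$ arise in this way from some $G$ with a positive continuous density and $\bar\pi>1/2$.*

**Theorem 2.** *Suppose that $G$ is not concentrated at one point and that $Z(G)$ is nonempty.*

*(i) If $\bar\pi\ne1/2$, then $Z(G)$ has one or two elements, or equals $\{-c,0,c\}$ for some $c>0$.*

*(ii) If $\bar\pi=1/2$, then $Z(G)$ is one point, a progression $\zeta_0+c\mathbb Z$ with $c>0$, or $\mathbb R$. It is $\mathbb R$ if and only if $2G$ is a normal law.*

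*Each of the five types of set occurs.*

Within the normal family, knowing the sign of the tilt restores identification [12, Theorem 1]. This fails for symmetric laws in general, since Theorems 1 and 2 give an example with $Z(G)=\{1,2\}$.

We now return to model (2.1). Let $\theta^*=(\beta^*,a^*,\zeta^*)$ be the true parameter and $A_0=\{l:\beta_l^*\ne0\}$. We use the following assumptions, in which $B$ is fixed and $s\ge1$.

**A1:** Almost surely, $F_x$ is symmetric about zero and is not a point mass.

**A2:** Almost surely, $F_x\in\mathcal F$. Here $\mathcal F$ is a fixed, known, convex and weakly closed set of laws symmetric about zero, with variances in $(0,B]$, none of which has Gaussian tails.

**A3:** We have $\|x\|_\infty\le1$, $\|\beta^*\|_0\le s$, $\|\beta^*\|_1\le B$ and $|\zeta^*|\le B$. Moreover, $E(x^Tv)^2\ge\|v\|_2^2/B$ whenever $\|v\|_0\le2s$.

**A4:** The function $a^*$ belongs to a known class $\mathcal A$ of functions bounded by $B$. This class has a supremum-norm $\epsilon_n$-net $\mathcal A_n\subset\mathcal A$ with $\log|\mathcal A_n|\le n\epsilon_n^2$.

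Assumption A2 allows $F_x$ to depend on all covariates in any measurable way. Examples are given in Section 4. Assumption A4 only limits complexity, and $a^*$ may involve every active covariate. Two cases of A4 are of particular interest:

- For a Hölder ball of order $r$ in a fixed number $d$ of unknown coordinates, corresponding to the sparse propensity of [6], the usual entropy bound [19, Theorem 2.7.1] allows $\epsilon_n^2\asymp n^{-2r/(2r+d)}+\log p/n$.
- For $s$-sparse linear functions with bounded $\ell_1$ norm, one may take $\epsilon_n^2\asymp s\log(pn)/n$.

**Theorem 3.** *Consider all models (2.1) satisfying A1, with $a$ an arbitrary measurable function.*

*(i) If, with positive probability, the true $F_x$ does not have Gaussian tails, then $\zeta^*$ is identified. So are $a^*(x)$, $x^T\beta^*$ and $F_x$, almost surely.*

*(ii) If no nonzero linear combination of $x_1,\ldots,x_p$ is essentially bounded below, then $\beta_1^*,\ldots,\beta_p^*$ are identified, whatever the tails.*

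Part (i) covers Student, Cauchy, Laplace, logistic and bounded errors. Part (ii) covers every nonsingular Gaussian design. For homoscedastic normal errors, identification of the slopes was shown in [12, Theorem 3].

**Theorem 4.** *Let $\mathcal F$ be as in A2. There are $K_0<\infty$ and $c>0$ such that, for all $K\ge K_0$, $F\in\mathcal F$ and $\gamma,\gamma'\in[-B,B]^3$,*

$$|M(\gamma;\gamma',F)|\ge c\,|\gamma-\gamma'|,\tag{3.2}$$

*and the smallest singular value of $J(\gamma,F)$ is at least $c$.*

The bound includes $\zeta=0$, where the parametric normal model can have singular information [20]. From now on, fix $K\ge K_0$ and put

$$\rho_n^2=\frac{s\log(pn)}{n}+\epsilon_n^2.$$

**Theorem 5.** *Under A2–A4 there is a constant $C$, depending only on $B$, $\mathcal F$ and $h_1,\ldots,h_K$, such that with probability at least $1-2/n$,*

$$\|\hat\beta-\beta^*\|_2+|\hat\zeta-\zeta^*|+\|\hat a-a^*\|_{L^2(P_x)}\le C\rho_n.\tag{3.3}$$

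*On this event $\hat A=A_0$, provided that $t_n\ge C\rho_n$ and $\min_{l\in A_0}|\beta_l^*|>2t_n$. If a fraction $\eta$ of the pairs $(\delta,\delta Y)$ is replaced arbitrarily, the same statements hold with $\rho_n+\sqrt\eta$ in place of $\rho_n$.*

When $p\ge n$ and $\epsilon_n^2=O(s\log p/n)$, (3.3) is the usual complete-data rate $(s\log p/n)^{1/2}$.

**Theorem 6.** *Assume A2–A4, and let $\varepsilon\sim F$ be independent of $x$. Suppose that $\xi^*=(\beta_{A_0}^{*T},\zeta^*)^T$ and the law of $(x_{A_0},a^*(x),\varepsilon)$ do not change with $n$. Suppose also that $\rho_n=o(n^{-1/4})$, $t_n\to0$ and $t_n/\rho_n\to\infty$. Define $U,H$ as in (2.7), using $A_0$ and $J(\theta^*(x),F)$. Then $\Sigma=E(H^TU)$ is positive definite, all three selected sets equal $A_0$ with probability tending to one, and*

$$\sqrt n(\check\xi-\xi^*)\Rightarrow N\big(0,\ \Sigma^{-1}\operatorname{Var}\{H^Tm(\theta^*)\}\Sigma^{-1}\big).$$

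In the Hölder case, the rate condition holds when $r>d/2$ and $s\log(pn)=o(\sqrt n)$.

## 4. Examples

### 4.1. Error classes

Fix a positive function $S$ with $\log S(t)=o(t^2)$ as $t\to\infty$. Consider the symmetric laws with variance at most $B$ and $F(|u|\ge t)\ge S(t)$ for all $t>0$. This class is convex, is closed by the portmanteau theorem, and satisfies A2. For $S(t)=ce^{-t/c}$ with $c$ small and $B$ large, it contains the $t_3$, Laplace and logistic laws with scales in a given compact subset of $(0,\infty)$.

A second example is the class of symmetric laws on a fixed bounded interval with variance at least a fixed positive number.

### 4.2. Normal errors and normal mixtures

Gaussian tails are necessary for identification to fail, but they are not sufficient.

**Proposition 1.** *Let $G$ have a symmetric completion $\gamma$ whose error law is a finite mixture of centered normal laws with positive variances. If at least two different variances occur, the completion is unique. If the error law is $N(0,\sigma^2)$, the completion is unique if and only if $b\ne\zeta^2\sigma^2/2$.*

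For $\zeta\ne0$, the exceptional equation is the one found in [12] for normal competitors. Proposition 1 allows every symmetric competitor.

The simulations in [6] use normal, $t_3$ and mixed normal errors, with $a(x)+\zeta x^T\beta$ nonconstant. By Theorem 3 and Proposition 1, each of these models is identified without an instrument.

### 4.3. A single bandwidth

If (2.2) is assumed at one bandwidth only, heavy tails can make estimation very slow, even when the tilt is known.

Take no covariates, and fix $h>0$ and $\nu>2$. Write $Q_0$ for the $t_\nu$ law and $\ell_Q(\mu)=\int\phi_h(y-\mu)Q(dy)$. Let $\mathcal Q$ consist of the laws $Q\le2Q_0$ for which $\ell_Q$ has a unique maximizer $\mu(Q)$ and $\ell_Q''(\mu(Q))\le\ell_{Q_0}''(0)/2$.

**Proposition 2.** *Let $Y\sim Q$, and let $\zeta=1$ be known. There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat\mu}\ \sup_{Q\in\mathcal Q,\ |a|\le1}P\{|\hat\mu-\mu(Q)|\ge c(\log n)^{-\nu}\}\ge\frac12.$$

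Under A2, by contrast, Theorem 5 gives error $O_p\{(\log n/n)^{1/2}\}$ with the tilt unknown.

## 5. Conclusions

Under a logistic nonresponse mechanism, the symmetry that makes the modal estimating equation valid across bandwidths also identifies the mechanism, except possibly for degenerate or Gaussian-tailed errors. For nondegenerate errors, the identified set has one of five forms. Under A2–A4, finitely many bandwidths can replace the instrument in sparse estimation and variable selection.

The estimation theory has three limitations. It excludes Gaussian-tailed errors. The number $K_0$ comes from a compactness argument and is not explicit. Finally, (2.6) is an exhaustive search, and we make no claim about polynomial-time computation or numerical performance.

## References

1. J. K. Kim, C. L. Yu, A semiparametric estimation of mean functionals with nonignorable missing data, *J. Am. Stat. Assoc.*, **106** (2011), 157–165.
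2. S. Wang, J. Shao, J. K. Kim, An instrumental variable approach for identification and estimation with nonignorable nonresponse, *Stat. Sin.*, **24** (2014), 1097–1116.
3. J. Shao, L. Wang, Semiparametric inverse propensity weighting for nonignorable missing data, *Biometrika*, **103** (2016), 175–187.
4. S. Shetty, Y. Ma, J. Zhao, Robust estimation under a semiparametric propensity model for nonignorable missing data, *Electron. J. Stat.*, **19** (2025), 956–981.
5. M. Bücker, The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes, preprint, arXiv:2610.14695.
6. Y. Xiao, Y. Shi, Robust variable selection for ultrahigh-dimensional linear models with nonignorable missing response, *Electron. Res. Arch.*, **33** (2025), 4816–4836.
7. W. Yao, B. Lindsay, R. Li, Local modal regression, *J. Nonparametr. Stat.*, **24** (2012), 647–663.
8. J. L. Powell, Symmetrically trimmed least squares estimation for Tobit models, *Econometrica*, **54** (1986), 1435–1460.
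9. L. Bordes, S. Mottelet, P. Vandekerkhove, Semiparametric estimation of a two-component mixture model, *Ann. Statist.*, **34** (2006), 1204–1232.
10. S. Chen, Y. Zhou, Semiparametric and nonparametric estimation of sample selection models under symmetry, *J. Econom.*, **157** (2010), 143–150.
11. Y. Ma, M. Kim, M. G. Genton, Semiparametric efficient and robust estimation of an unknown symmetric population under arbitrary sample selection bias, *J. Am. Stat. Assoc.*, **108** (2013), 1090–1104.
12. W. Miao, P. Ding, Z. Geng, Identifiability of normal and normal mixture models with nonignorable missing data, *J. Am. Stat. Assoc.*, **111** (2016), 1673–1683. arXiv:1509.03860.
13. X. D'Haultfœuille, A. Maurel, Another look at the identification at infinity of sample selection models, *Econom. Theory*, **29** (2013), 213–224.
14. P. Li, J. Qin, Y. Liu, Instability of inverse probability weighting methods and a remedy for nonignorable missing data, *Biometrics*, **79** (2023), 3215–3226.
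15. T. Ma, K. A. Verchand, T. B. Berrett, T. Wang, R. J. Samworth, Estimation beyond missing (completely) at random, arXiv:2410.10704.
16. L. Birgé, Model selection via testing: an alternative to (penalized) maximum likelihood estimators, *Ann. Inst. H. Poincaré Probab. Statist.*, **42** (2006), 273–325.
17. N. Dikkala, G. Lewis, L. Mackey, V. Syrgkanis, Minimax estimation of conditional moment models, *Adv. Neural Inf. Process. Syst.*, **33** (2020).
18. V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, J. Robins, Double/debiased machine learning for treatment and structural parameters, *Econom. J.*, **21** (2018), C1–C68.
19. A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
20. A. Rotnitzky, D. R. Cox, M. Bottai, J. Robins, Likelihood-based inference with singular information matrix, *Bernoulli*, **6** (2000), 243–284.

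## Appendix: Proofs of theorems

**Lemma 1.** *Let $\nu$ be a positive measure with $\int e^{-\tau u^2}\nu(du)<\infty$ for all $\tau>0$. Then $\int\phi_{h_k}'\,d\nu=0$ for every $k\ge1$ if and only if $\nu$ is symmetric about zero.*

*Proof.* The function $\tau\mapsto\int ue^{-\tau u^2}\nu(du)$ is analytic for $\operatorname{Re}\tau>0$. The points $1/(2h_k^2)$ accumulate in that half-plane, so if the function vanishes at all of them it vanishes identically. It is the Laplace transform, in the variable $u^2$, of $u\{\nu(du)-\nu(-du)\}$ on $(0,\infty)$. This signed measure is therefore zero. The converse holds because $\phi_h'$ is odd. □

We also use the following fact. If $\gamma$ is a symmetric completion with error law $F$, then

$$\bar\pi=\frac12\int\{\Lambda(-b-\zeta u)+\Lambda(-b+\zeta u)\}F(du).$$

The integrand is strictly decreasing in $b$ and equals one at $b=0$. Hence

$$\operatorname{sign}(b)=\operatorname{sign}(1/2-\bar\pi).\tag{A.1}$$

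**Proof of Theorem 1.** Write $w_i=w_{\gamma_i}$ and $Q_i=w_iG$. The difference $w_2-w_1$ has the sign of $y-y_0$ for some $y_0$, and its $G$-integral is zero. Since $Q_1$ is symmetric about $\mu_1$ and $G$ is not concentrated at one point,

$$\int\tanh(y-\mu_1)\,dQ_2=\int\{\tanh(y-\mu_1)-\tanh(y_0-\mu_1)\}(w_2-w_1)\,dG>0.$$

The function $t\mapsto\int\tanh(y-t)\,dQ_2$ is decreasing and vanishes at $\mu_2$. Thus $\mu_1<\mu_2$.

Translate so that $\mu_1=0$ and $\mu_2=D$, and put $L=\log(w_2/w_1)$. Using first the symmetry of $Q_2=e^LQ_1$ about $D$, and then that of $Q_1$ about zero, we get for every Borel set $E$

$$\begin{aligned}Q_1(E+2D)&=\int1_E(-y)\,e^{-L(2D-y)}\,Q_2(dy)\\&=\int_Ee^{L(-u)-L(u+2D)}\,Q_1(du).\end{aligned}\tag{A.2}$$

Since $\log w_i(y)=\max(\zeta_iy,0)+O(1)$, we have, uniformly in $u\in\mathbb R$,

$$L(-u)-L(u+2D)=-(\zeta_2-\zeta_1)u+O(1).\tag{A.3}$$

Let $q_k=Q_1([2Dk,2D(k+1)))$. By (A.2) and (A.3),

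$$q_{k+1}=q_k\exp\{-2D(\zeta_2-\zeta_1)k+O(1)\},\qquad k\in\mathbb Z.$$

The $q_k$ sum to one, so they are all positive, and $\log q_k=-D(\zeta_2-\zeta_1)k^2+O(k)$ as $k\to\infty$. Summing over blocks gives

$$\log Q_1([t,\infty))=-\frac{\zeta_2-\zeta_1}{4D}\,t^2+O(t).$$

The same estimate holds for $Q_2$, because $L(y)=O(1+|y|)$. This proves (3.1).

For the converse, again take $\mu_1=0$ and $\mu_2=D$. For $t\in[0,1]$, set $b_1=t-1$, $b_2=-t$ and $w_i(y)=1+e^{b_i+\zeta_i(y-\mu_i)}$. Define $f=1$ on $[-D,D]$, and extend it to $\mathbb R$ by

$$f(u+2D)=f(u)\,e^{L(-u)-L(u+2D)}.$$

The multiplier equals one at $u=-D$, so $f$ is well defined, positive and continuous. The function $f(-u)$ satisfies the same recursion and initial condition, so $f$ is even. The recursion then says that $fe^L$ is symmetric about $D$.

Thus $g=f/w_1$ makes $w_ig$ symmetric about $\mu_i$ for $i=1,2$. By (A.3), $g$, $w_1g$ and $w_2g$ are bounded by $Ce^{-cy^2}$, uniformly in $t$. The two response rates $\bar\pi_i=\int g\big/\int w_ig$ are therefore continuous in $t$.

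By (A.1), we have $\bar\pi_1>1/2=\bar\pi_2$ at $t=0$, and $\bar\pi_1=1/2<\bar\pi_2$ at $t=1$. Hence $\int w_1g=\int w_2g$ for some $t\in(0,1)$. Dividing $g$ by this common value gives the required $G$. Its response rate exceeds $1/2$ because $b_1<0$. □

**Proof of Theorem 2.** (i) Suppose that there are three distinct completions. By Theorem 1, their centers are distinct and $G$ has support unbounded above. By (A.1), $b_1,b_2,b_3$ are nonzero and have the same sign.

Let $R_iy=2\mu_i-y$, and define the odd functions

$$\Psi_i(v)=\log\frac{1+e^{b_i+\zeta_iv}}{1+e^{b_i-\zeta_iv}}.$$

Symmetry of $w_iG$ means that the image of $G$ under $R_i$ has density $\exp\Psi_i(y-\mu_i)$ with respect to $G$. A product of three reflections of the line is a reflection, so $(R_1R_2R_3)^2$ is the identity. Multiplying the six densities gives, for $G$-almost every $y$,

$$\begin{aligned}&\Psi_1(y-\mu_1)+\Psi_2(y_1-\mu_2)+\Psi_3(y_2-\mu_3)\\&\qquad+\Psi_1(y_3-\mu_1)+\Psi_2(y_4-\mu_2)+\Psi_3(y_5-\mu_3)=0,\end{aligned}$$

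where $y_1,\ldots,y_5$ are obtained from $y$ by applying $R_1,R_2,R_3,R_1,R_2$ in turn. Put

$$z=y-\mu_1+\mu_2-\mu_3,\qquad (D_1,D_2,D_3)=(\mu_3-\mu_2,\ \mu_1-\mu_3,\ \mu_2-\mu_1).$$

The six arguments above are $z+D_1$, $D_2-z$, $z+D_3$, $D_1-z$, $z+D_2$ and $D_3-z$. Therefore

$$\sum_{i=1}^3\{\Psi_i(z+D_i)-\Psi_i(z-D_i)\}=0\tag{A.4}$$

along a sequence $z\to\infty$.

The $i$th term is zero if $\zeta_i=0$. Otherwise, expanding the logarithms shows that it equals

$$2\zeta_iD_i+4\sinh(b_i)\sinh(\zeta_iD_i)\,e^{-|\zeta_i|z}+O(e^{-2|\zeta_i|z}),$$

and the coefficient of $e^{-|\zeta_i|z}$ is nonzero.

Let $c$ be the smallest nonzero $|\zeta_i|$. In (A.4) the constants must cancel, and then so must the coefficients of $e^{-cz}$. Hence both $c$ and $-c$ are among the tilts. Since (A.4) holds for every labeling, we may take $\zeta_1=c$ and $\zeta_2=-c$. The cancellation then reads

$$\sinh(b_1)\sinh(cD_1)=\sinh(b_2)\sinh(cD_2).$$

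So $D_1$ and $D_2$ have the same sign, and $\mu_3$ lies strictly between $\mu_2$ and $\mu_1$. Theorem 1 gives $|\zeta_3|<c$, and hence $\zeta_3=0$.

Thus every three-element subset of $Z(G)$ has the form $\{-c,0,c\}$. Four elements are impossible, because three of them would be nonzero.

(ii) By (A.1), every completion has $b=0$. In that case

$$w_\gamma(y)=2e^{\zeta(y-\mu)/2}\cosh\{\zeta(y-\mu)/2\},$$

so $w_\gamma G$ is symmetric about $\mu$ if and only if $e^{\zeta y/2}G$ is. When this symmetry holds, the total mass is automatically one, because

$$\tfrac12=G(\mathbb R)=\int\Lambda\{-\zeta(y-\mu)\}\,d(w_\gamma G)=\tfrac12(w_\gamma G)(\mathbb R).$$

Hence $Z(G)$ is the set of $\zeta$ for which $e^{\zeta y/2}G$ is symmetric. In particular, $Z(G)=\mathbb R$ when $2G$ is normal.

Suppose that $Z(G)$ has at least two elements, and fix one completion $\gamma_1$. Its tail determines $\sigma^2$, so by (3.1) all completions lie on one line $\mu=\mu_0+\sigma^2\zeta/2$. Define the locally finite measure $\nu=\exp\{(y-\mu_0)^2/(2\sigma^2)\}\,G$. Completing the square gives

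$$e^{\zeta y/2}G\ \propto\ \exp\Big\{-\frac{(y-\mu_0-\sigma^2\zeta/2)^2}{2\sigma^2}\Big\}\,\nu.$$

Thus $\zeta\in Z(G)$ if and only if $\mu_0+\sigma^2\zeta/2$ is a center of symmetry of $\nu$.

These centers form the set $\mu_1+\frac12\Gamma$, where $\Gamma$ is the group of translations preserving $\nu$. This group is closed and nontrivial, so it is a lattice or $\mathbb R$. In the first case $Z(G)$ is a progression. In the second case $\nu$ is a multiple of Lebesgue measure, and $2G$ is normal.

It remains to give examples. A $t_3$ error gives one point, by Theorem 1. The converse part of Theorem 1, with tilts $(1,2)$ or $(0,1)$, combined with (i), gives $\{1,2\}$ and $\{-1,0,1\}$. With $\bar\pi=1/2$, a normal density gives $\mathbb R$, and a density proportional to $e^{-y^2/2}(2+\cos y)$ gives $2\pi\mathbb Z$. The last example uses the periodic perturbation familiar from Stieltjes' lognormal moment problem. □

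**Proof of Theorem 3.** Suppose that $\theta^*$ and $\tilde\theta$ generate the same observed law. For almost every $x$, the triples $\theta^*(x)$ and $\tilde\theta(x)$ are then symmetric completions of the same $G$. If $\tilde\zeta=\zeta^*$, the completions coincide, and so do the error laws.

If $\tilde\zeta\ne\zeta^*$, Theorem 1 shows that $F_x$ has Gaussian tails almost surely. This proves (i). It also shows that $x^T(\tilde\beta-\beta^*)$ has the sign of $\tilde\zeta-\zeta^*$ almost surely. Under the condition in (ii), this is possible only if the slopes agree. □

**Proof of Theorem 4.** We work on the larger cube $V=[-B-1,B+1]^3$. The singular value bound then follows from (3.2) by letting $\gamma\to\gamma'$.

By (2.3) and (2.4), each $m_k$ is bounded for $\gamma\in V$. Its derivatives of order $l=1,2$ in $(\gamma,Y)$ are $O(1+|Y|^l)$, and the same is true of $1/w_\gamma$. Since the variances in $\mathcal F$ are bounded, the following facts hold for each fixed number of bandwidths, uniformly over $\mathcal F$. The map $M$ is Lipschitz in $(\gamma,\gamma')$, the map $J$ is Lipschitz in $\gamma$, and

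$$M(\gamma;\gamma',F)=J(\gamma',F)(\gamma-\gamma')+O(|\gamma-\gamma'|^2).\tag{A.5}$$

The set $\mathcal F$ is tight and closed, hence weakly compact. By uniform integrability, $M$ and $J$ are jointly continuous in all their arguments.

The norm of $M$ is nondecreasing in $K$. If the theorem fails, then for every $K$ there are $\gamma_K\ne\gamma_K'$ and $F_K$ such that

$$|M_k(\gamma_K;\gamma_K',F_K)|\le|\gamma_K-\gamma_K'|/K,\qquad 0\le k\le K.$$

Pass to a subsequence with limits $\gamma,\gamma'$ and $F\in\mathcal F$.

*Case 1: $\gamma\ne\gamma'$.* Then $M_k(\gamma;\gamma',F)=0$ for all $k\ge0$. Let $G$ be generated by $(\gamma',F)$. By Lemma 1, $w_\gamma G$ is symmetric about $\mu$. Since $\Lambda(t)+\Lambda(-t)=1$, the equation $M_0=0$ says that its mass is one. So $\gamma$ is a second completion of $G$. By Theorem 1, $F$ has Gaussian tails, contrary to A2.

*Case 2: $\gamma=\gamma'$.* Along a further subsequence, $(\gamma_K-\gamma_K')/|\gamma_K-\gamma_K'|$ converges to a unit vector $\dot\gamma=(\dot\mu,\dot a,\dot\zeta)$. By (A.5), the $k$th row of $J(\gamma,F)$ annihilates $\dot\gamma$ for every $k\ge0$. Define

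$$\kappa(u)=\Lambda(b+\zeta u)(\dot a+\dot\zeta\mu+\dot\zeta u),\qquad \mathcal L(\varphi)=\int(\kappa\varphi-\dot\mu\varphi')\,dF.$$

The rows with $k\ge1$ give $\mathcal L(\phi_{h_k}')=0$. By analyticity, $\mathcal L(ue^{-\tau u^2})=0$ for all $\tau>0$. Differentiating at $\tau=1/2$ shows that $\mathcal L$ annihilates the odd Hermite functions. Their span is dense among odd Schwartz functions, so $\mathcal L$ annihilates all of these. By smooth truncation and dominated convergence, it also annihilates $\tanh(tu)$ for every real $t$.

Take $\varphi(u)=\tanh(\zeta u/2)$, so that $2\Lambda(-\zeta u)=1-\varphi(u)$. The row with $k=0$ gives

$$0=\int\Big\{\kappa(1-\varphi)+\dot\mu\varphi'-\frac{\dot\zeta u}{2\cosh^2(\zeta u/2)}\Big\}dF=\int\kappa\,dF-\mathcal L(\varphi)=\int\kappa\,dF.$$

If $\dot\zeta=0$, this forces $\dot a=0$, and then $\mathcal L(\tanh)=0$ forces $\dot\mu=0$. That is impossible for a unit vector. Changing the sign of $\dot\gamma$ if necessary, we may assume $\dot\zeta>0$.

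Now $\kappa$ has the sign of $u-u_0$ for some $u_0$. Since $F$ is not a point mass,

$$\dot\mu\int\tanh'(u)\,dF=\int\kappa(u)(\tanh u-\tanh u_0)\,dF>0.$$

Thus $\dot\mu>0$.

Let $\kappa_o$ be the odd part of $\kappa$. The identity $\int(\kappa_o\varphi-\dot\mu\varphi')\,dF=0$ holds for odd test functions by the above, and for even ones by symmetry. Hence the measure $F$ solves $\dot\mu F'+\kappa_oF=0$ in the sense of distributions. It therefore has a density proportional to $\exp\{-\dot\mu^{-1}\int_0^u\kappa_o\}$. Finally,

$$\kappa_o(u)=\tfrac12\dot\zeta u\{\Lambda(b+\zeta u)+\Lambda(b-\zeta u)\}+O(1)=c_0u+O(1),$$

where $c_0=\dot\zeta/2$ if $\zeta\ne0$, and $c_0=\dot\zeta\Lambda(b)$ if $\zeta=0$. In both cases $c_0>0$, so $F$ has Gaussian tails, contrary to A2. □

**Proof of Theorem 5.** We have $\log|\Theta_n|\le Cn\rho_n^2$, and some $\theta^\circ\in\Theta_n$ satisfies $\sup_x|\theta^\circ(x)-\theta^*(x)|\le C\rho_n$.

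The function $\lambda$ is bounded. It is also continuous, being the unique point of smallest norm in a continuously varying compact convex set. The projection inequality and Theorem 4 give, for all $F\in\mathcal F$,

$$\lambda(\gamma,\gamma')^TM(\gamma;\gamma',F)\ge|\lambda(\gamma,\gamma')|^2\ge c^2|\gamma-\gamma'|^2.\tag{A.6}$$

Put $W(\theta,\theta')=E|\lambda(\theta(x),\theta'(x))|^2$. Each summand of $T_n$ is at most $C|\lambda|$ in absolute value, so it is bounded and has variance at most $CW$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-n\rho_n^2}\ge1-2/n$,

$$|T_n-ET_n|\le W/4+C\rho_n^2\quad\text{on all of }\Theta_n\times\Theta_n.\tag{A.7}$$

We work on this event.

The conditional mean of $m(\theta)$ given $x$ is $M(\theta(x);\theta^*(x),F_x)$. By the Lipschitz property, it is within $C\rho_n$ of $M(\theta(x);\theta^\circ(x),F_x)$. The latter vanishes when $\theta=\theta^\circ$, and satisfies (A.6) in general. Consequently,

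$$\begin{aligned}ET_n(\theta^\circ,\theta')&\le-W(\theta^\circ,\theta')+C\rho_nW(\theta^\circ,\theta')^{1/2},\\ET_n(\theta,\theta^\circ)&\ge W(\theta,\theta^\circ)-C\rho_nW(\theta,\theta^\circ)^{1/2}.\end{aligned}$$

Together with (A.7) and the definition of $\hat\theta$, these bounds give

$$\tfrac12W(\hat\theta,\theta^\circ)-C\rho_n^2\le T_n(\hat\theta,\theta^\circ)\le\max_{\theta'}T_n(\theta^\circ,\theta')\le C\rho_n^2.$$

By (A.6), $\|\hat\theta(\cdot)-\theta^*(\cdot)\|_{L^2(P_x)}\le C\rho_n$. Assumption A3 now yields (3.3). The selection statement follows from $\|\hat\beta-\beta^*\|_\infty\le t_n$.

Replacing a fraction $\eta$ of the pairs changes every value of $T_n$ by at most $C\eta$. The same argument then applies with $\rho_n^2+\eta$ in (A.7). □

**Proof of Theorem 6.** Write $J^*=J(\theta^*(x),F)$. For $v=(v_1^T,v_2)^T$, Theorem 4 gives

$$v^TH^TUv=|J_a^*|^2\min_t|Uv+tJ_a^*|^2\ge c^4\{(x_{A_0}^Tv_1)^2+v_2^2\}.$$

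Hence $\Sigma$ is positive definite by A3.

Consider one order of the three parts. By Theorem 5, $\hat A=A_0$ with probability tending to one, and we work on that event. Let $\Delta(x)=\hat\theta(x)-\theta^*(x)$, and let $\|\cdot\|$ be the $L^2$ norm over a new observation. Thresholding does not increase $\|\hat\beta-\beta^*\|_2$ on this event, and $|A_0|$ is fixed. Thus $\|\Delta\|=O_p(\rho_n)$.

Since $F$ and $\hat F$ are symmetric, we may replace $j$ in (2.5) by its even part in $u$. Then

$$E[\{1+m_0(\theta^*)\}j(\varepsilon,\gamma)]=E\{2\Lambda(-\zeta^*\varepsilon)j(\varepsilon,\gamma)\}=J(\gamma,F).$$

We have $|j|\le C(1+|u|)$, and the first derivatives of $j$ are $O(1+u^2)$. Replacing $(\theta^*,\varepsilon)$ by $(\hat\theta,Y-x^T\hat\beta)$ therefore changes the first integrand by at most $C(1+\varepsilon^2)|\Delta(x)|$.

Conditionally on the first part, $J(\gamma,\hat F)$ thus has mean squared error at most $C(\|\Delta\|^2+1/n)$ for each $\gamma\in[-B,B]^3$. Integrating over $\gamma=\hat\theta(x)$ and using the Lipschitz property of $J$ gives $\|\hat J-J^*\|=O_p(\rho_n)$. Also $\sup_x|\hat J|=O_p(1)$, by the bound on $j$. Since (2.7) is polynomial in $\hat J$,

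$$\|\hat H-H\|+\|\hat U-U\|+\|\hat H^Tm(\hat\theta)-H^Tm(\theta^*)\|=O_p(\rho_n).\tag{A.8}$$

Let $P$ denote expectation over a new observation. Because $\hat H^T\hat J_a=0$, we have $\hat H^T\hat J\Delta=\hat H^T\hat U(\hat\xi-\xi^*)$. By (A.5), (A.8) and the Cauchy–Schwarz inequality,

$$P\hat H^Tm(\hat\theta)=P\hat H^T\hat J\Delta+O_p(\rho_n^2)=\Sigma(\hat\xi-\xi^*)+O_p(\rho_n^2).$$

Chebyshev's inequality, applied conditionally on the first two parts, now gives

$$\begin{aligned}\mathbb P_{n'}\hat H^Tm(\hat\theta)&=\mathbb P_{n'}H^Tm(\theta^*)+\Sigma(\hat\xi-\xi^*)+o_p(n^{-1/2}),\\\mathbb P_{n'}\hat H^T\hat U&=\Sigma+O_p(\rho_n).\end{aligned}$$

Substituting in (2.8) and averaging over the three orders yields

$$\check\xi-\xi^*=-\Sigma^{-1}\mathbb P_nH^Tm(\theta^*)+o_p(n^{-1/2}).$$

The summands are bounded and centered, and their law does not depend on $n$. The central limit theorem completes the proof. □

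**Proof of Proposition 1.** Take $\mu=0$, and let $f$ be the error density. Suppose that there is a second completion $\tilde\gamma$, with center $D$. By Theorem 1, $D\ne0$. Put $b'=b+\zeta D$ and

$$A(v)=w_{\tilde\gamma}(D+v)\,w_\gamma(D-v)=(1+e^{\tilde b+\tilde\zeta v})(1+e^{b'-\zeta v}).$$

Symmetry of $fw_{\tilde\gamma}/w_\gamma$ about $D$ says that the function

$$f(D+v)A(v)=\sum_lc_l\,e^{-v^2/(2\sigma_l^2)}\,e^{-Dv/\sigma_l^2}A(v)$$

is even, where $c_l>0$ and the $\sigma_l^2$ are the distinct variances.

A nonzero finite linear combination of real exponentials has exact exponential order as $v\to\infty$. Taking odd parts and treating the variances in decreasing order, we find that each $e^{-Dv/\sigma_l^2}A(v)$ is even. This cannot hold for two different variances.

For a single variance, (3.1) gives $D=\sigma^2(\tilde\zeta-\zeta)/2$. Evenness of $e^{-Dv/\sigma^2}A(v)$ then becomes

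$$\sinh\frac{\tilde b+b'}2\,\sinh\frac{(\tilde\zeta-\zeta)v}2+\sinh\frac{\tilde b-b'}2\,\sinh\frac{(\tilde\zeta+\zeta)v}2=0\quad\text{for all }v.$$

There are four cases.

- If $\zeta=0$, then $\tilde b=0$, and $b=0$ by (A.1).
- If $\tilde\zeta=0$, then $b'=0$, so $b=-\zeta D=\zeta^2\sigma^2/2$.
- If $\tilde\zeta=-\zeta$, then $\tilde b=-b'$ and $w_{\tilde\gamma}/w_\gamma=e^{-b-\zeta y}$. Total mass one gives $b=\zeta^2\sigma^2/2$.
- Otherwise the two functions of $v$ are linearly independent, so $\tilde b=b'=0$. Then (A.1) gives $b=0$, so $\zeta D=0$, a contradiction.

Conversely, let $b=\zeta^2\sigma^2/2$. If $\zeta\ne0$, then $(1+e^{-b-\zeta y})G$ is the law $N(-\zeta\sigma^2,\sigma^2)$, which is a second completion. If $\zeta=0$, then $\bar\pi=1/2$ and Theorem 2(ii) applies. □

**Proof of Proposition 2.** The function $\ell_{Q_0}$ is a scale mixture of centered normal densities. It is therefore strictly decreasing in $|\mu|$, with $\ell_{Q_0}''(0)<0$. Put $y_n=2\log n$ and

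$$\eta_n=\frac{Q_0((y_n,\infty))}{\int_{y\le y_n}\Lambda\,dQ_0}\asymp(\log n)^{-\nu},\qquad Q_1=1\{y\le y_n\}\{1+\eta_n\Lambda(y)\}Q_0.$$

Then $Q_1$ is a probability law. Pair $Q_0$ with $a=0$, and $Q_1$ with $a=\log(1+\eta_n)$. The corresponding respondent measures satisfy $G_1=1\{y\le y_n\}G_0$. The total variation distance between the two sample laws is therefore at most $nG_0((y_n,\infty))\le ne^{-y_n}=1/n$.

Since $Q_1\to Q_0$ in total variation, $\ell_{Q_1}\to\ell_{Q_0}$ uniformly, together with two derivatives. Thus $Q_1\in\mathcal Q$ for large $n$. Moreover,

$$\ell_{Q_1}'(0)=\frac{\eta_n}{h^2}\int y\phi_h(y)\Lambda(y)\,Q_0(dy)+O\{y_n\phi_h(y_n)\}\asymp\eta_n,$$

because the integral is positive. As $|\ell_{Q_1}''|\le\|\phi_h''\|_\infty$, it follows that $|\mu(Q_1)-\mu(Q_0)|\ge c\,\eta_n$. The two-point testing bound proves the claim. □
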